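\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathcal E}
\newcommand{\CC}{\mathcal C}
\newcommand{\g}{\gamma}
\newcommand{\om}{\omega}
\newcommand{\Om}{\Omega}
\newcommand{\pa}{\partial}
\newcommand{\op}{^{\mathrm{op}}}
\newcommand{\Hex}{\mathrm{Hex}}
\newcommand{\Ch}{\mathrm{Ch}}
\newcommand{\dhex}{\mathrm{d}_{\mathrm{hex}}}
\newcommand{\Evoid}{\mathcal E_{\mathrm{void}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title[A short proof of the almost-honeycomb structure theorem]{A short proof of the almost-honeycomb structure of low-energy planar clusters}
\author{Claude}
\date{Autonomous unpublished manuscript}

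\begin{document}

\begin{abstract}
Caroccia, DeMason, and Maggi have shown that, in a planar cluster of $N$ unit-area chambers whose perimeter is within $\mathrm O(\sqrt N)$ of the honeycomb value, most chambers are close to regular hexagons. We give a short, self-contained proof that uses neither Hales' hexagonal isoperimetric inequality nor compactness. It rests on a scale-invariant rule for sharing the length of an edge between the two adjacent cells, under which curved cells obey a polygonal isoperimetric inequality. One of the original conclusions, the bound on the area of the interior void, is false as stated. We give a counterexample and prove a corrected bound.
\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

\subsection{Overview}
A cluster of many unit-area chambers need not minimize perimeter in order to resemble a honeycomb: it is enough that its perimeter be low. This is made quantitative in \cite[Theorem 1.2]{CDM}. The proof given there starts from Hales' hexagonal isoperimetric inequality \cite{hales} and from the stability theory for polygons of \cite{IN,CM}. It then adds a compactness argument, a long case analysis, and an isoperimetric inequality for immersed polygons. Here we replace all of these by Hurwitz's Fourier series identity and an elementary inequality in one real variable.

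\subsection{Planar clusters and Hales' theorem}
We adopt the notation of \cite{CDM}. A {\bf unit-area $N$-cluster} $\E$ consists of $N$ disjoint open sets $\E(1),\dots,\E(N)\subset\R^2$, its {\bf chambers}, each with Lipschitz boundary and area $|\E(h)|=1$. The complement of the union of their closures is denoted by $\E(0)$. We write $P(E)$ for the length of $\pa E$, and $P(\E)$ for the length of $\pa\E=\bigcup_{h=1}^N\pa\E(h)$. A unit-area regular hexagon has perimeter
\[
p=2\,(12)^{1/4}\,,\qquad p^2=8\sqrt3\,.
\]
Hales' theorem \cite{hales} gives $P(\E)>(12)^{1/4}N$. Suitable portions of the honeycomb attain this bound up to an error of order $\sqrt N$, see \cite{HM}.

\subsection{Low-energy clusters and main result}
The connected components $E^h_1,\dots,E^h_{N_h}$ of $\E(h)$, $0\le h\le N$, are called {\bf cells}. The unbounded cell is $E^0_1$, and the other cells of $\E(0)$ form the {\bf interior void} $\Evoid$. The class $\CC(N,M)$ of \cite{CDM} consists of the unit-area $N$-clusters such that:
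\begin{enumerate}
\item[(a)] $\pa\E$ is a finite connected plane graph, its edges are injective Lipschitz curves, its vertices have degree three, and each cell $E_j^h$ is bounded by a Jordan curve made of $k^h_j\ge2$ edges;\footnote{This is the topological content of (C1)--(C4) in \cite{CDM}, in the form used in Section 2 of that paper. A Lipschitz open set lies on one side of its boundary, so the graph has no bridges. Being trivalent, it is then $2$-connected, and its faces are bounded by cycles.}
\item[(b)] $|E^h_j|\ge1/100$ whenever $k^h_j\le6$;
\item[(c)] $P(\E)\le(12)^{1/4}N+M\sqrt N$.
\end{enumerate}
For such a cluster we set\footnote{As in the proof in \cite{CDM}, the index $h=0$ is allowed in $\Ch_k(\E)$. The last assertion of Theorem \ref{thm main} requires this. Indeed, if we halve a square of area $2.03$ by a segment and remove three disjoint disks of area $0.01$ centered along it, we obtain two chambers with eight edges each.}
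\begin{align*}
\Hex(\E)&=\{1\le h\le N: N_h=1,\ k^h_1=6\}\,,\\
\Ch_k(\E)&=\{0\le h\le N: k^h_j=k\mbox{ for some }j\}\,.
\end{align*}
The exterior perimeter of $\E$ is $P_{\rm ext}(\E)=P(E^0_1)$, and its number of exterior edges is $\mathrm{edge}_{\rm ext}(\E)=k^0_1$. Lastly, $\dhex(E)$ is the infimum of $|E\Delta H|$ over the regular hexagons $H$ with $|H|=|E|$.

\begin{theorem}[Structure of low-energy clusters]\label{thm main}
For a computable constant $C_0$, every $\E\in\CC(N,M)$ with $N\ge2$ satisfies
\begin{align}
\#\Hex(\E)&\ge N-C_0M\sqrt N\,,\label{m1}\\
\frac1{\#\Hex(\E)}\sum_{h\in\Hex(\E)}\dhex(\E(h))^2&\le\frac{C_0M}{\sqrt N}\qquad\mbox{if }\Hex(\E)\ne\varnothing\,,\label{m2}\\
P_{\rm ext}(\E)&\le C_0M\sqrt N\,,\label{m3}\\
\mathrm{edge}_{\rm ext}(\E)&\le C_0M\sqrt N\,,\label{m4}\\
\sum_{j\ge2}|E^0_j|^{1/2}&\le C_0M\sqrt N\,,\label{m5}\\
\#\Ch_k(\E)&\le\frac{C_0M}{|k-6|}\sqrt N\qquad\mbox{if }k\ne6\,.\label{m6}
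\end{align}
Moreover, some bounded cell has at most five edges, so that $\Ch_k(\E)\neq\varnothing$ for some $k\le5$.
\end{theorem}

\begin{remark}[The interior void]\label{remark void}
Theorem \ref{thm main} is \cite[Theorem 1.2]{CDM}, except that \eqref{m5} appears there as
\begin{equation}\label{old void}
|\Evoid|\le C_0M\sqrt N\,.
\end{equation}
If every void cell has area at most one, then \eqref{m5} implies \eqref{old void}. This is the case covered by the argument in \cite{CDM}, which applies \cite[Theorem 1.7]{CDM}, a statement about areas at most one, to the void cells.

In general \eqref{old void} is false. For $n\ge2$, take as chambers the tiles of the unit-area honeycomb that are more than $n$ and at most $2n$ steps away from a given tile. Take as vertices the points where three cells meet. Then (a) and (b) hold, and $N=9n^2+3n$. The two rims of the cluster consist of $6(2n+1)$ and $6(4n+1)$ segments of length $p/6$, so
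\[
P(\E)=(12)^{1/4}(N+6n+2)\le(12)^{1/4}N+5\sqrt N\,.
\]
Thus $\E\in\CC(N,5)$, while $|\Evoid|=3n^2+3n+1>N/3$. On the other hand, \eqref{m5} always gives $|\Evoid|\le C_0^2M^2N$. The example shows that this bound and \eqref{m5} have the optimal order in $N$.
\end{remark}

\subsection{Effective lengths and strategy of proof}
For cells with straight edges, the honeycomb bound follows from an argument of Fejes T\'oth \cite{FT}. The least perimeter of a unit-area $k$-gon is convex and decreasing in $k$, and by Euler's formula the mean value of $k$ is at most six. With curved edges a cell can save perimeter by bulging, but only at the expense of its neighbors. Hales' idea is to account for this with a correction that cancels across each edge: the signed area between the edge and its chord, truncated to $[-1/2,1/2]$ and multiplied by $(12)^{1/4}$. The resulting inequality is not scale invariant, and its proof distinguishes many ranges of the area, of the correction, and of $k$.

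We keep Hales' idea but change the correction. An {\bf arc} is an oriented Lipschitz curve $\g$ with distinct endpoints, and $\g\op$ is the same curve run backwards. Let $L=L(\g)$ be its length and $\ell=\ell(\g)$ the distance between its endpoints. Its {\bf secant area} $x=x(\g)$ is the oriented area of the loop that follows $\g$ and returns along the chord; thus $x(\g\op)=-x(\g)$. Setting
\[
y=\frac{4x}{\sqrt3}\,,\qquad K=\begin{cases}12/5&\mbox{if }y>0\,,\\ 6/5&\mbox{if }y\le0\,,\end{cases}
\]
we define the {\bf effective length} of $\g$ by
\begin{equation}\label{def omega}
\om(\g)=\begin{cases}
\sqrt{\ell^2+y+K\,y^2/\ell^2}&\mbox{if }L\le\frac65\,\ell\,,\\[2pt]
\ell&\mbox{if }L>\frac65\,\ell\mbox{ and }y\le0\,,\\[2pt]
\frac{29}{25}\,L&\mbox{if }L>\frac65\,\ell\mbox{ and }y>0\,.
\end{cases}
\end{equation}
This quantity scales like a length, and equals $L$ on segments. On a slightly bent side of a unit-area regular hexagon it agrees, to first order, with Hales' expression $L+(12)^{1/4}x$.

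A {\bf curvilinear $k$-gon}, $k\ge2$, is a bounded Jordan domain $E$ whose boundary, oriented counterclockwise, is divided into consecutive arcs $\g_1,\dots,\g_k$. Its {\bf effective perimeter} and its {\bf bending} are
\begin{equation}\label{def Omega}
\Om(E)=\sum_{j=1}^k\om(\g_j)\,,\qquad b(E)=\sum_{j=1}^k\bigl(L(\g_j)-\ell(\g_j)\bigr)\,.
\end{equation}
The role of the perimeter of the unit-area regular $k$-gon is played by
\begin{equation}\label{def q}
q(k)=p\,\Bigl(1+\beta\,\frac{k-6}6\Bigr)^{-1/2}\,,\qquad \beta=\frac{2\pi}{3\sqrt3}-1\in(0.209,\,0.21)\,.
\end{equation}
Throughout, $c$ and $C$ are computable positive absolute constants that may change from line to line.

\begin{theorem}[An isoperimetric inequality for effective lengths]\label{thm key}
\leavevmode
\begin{enumerate}
\item[(i)] Every arc $\g$ satisfies $\om(\g)\ge\ell/2$ and
\begin{equation}\label{split}
\om(\g)+\om(\g\op)\le2L-\frac{L-\ell}{25}\,.
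\end{equation}
\item[(ii)] Every curvilinear $k$-gon $E$ satisfies $\Om(E)\ge q(k)\sqrt{|E|}$.
\item[(iii)] If $k=6$ and $|E|=1$, then $\dhex(E)^2\le C\,\bigl(\Om(E)-p+b(E)\bigr)$.
\end{enumerate}
\end{theorem}

By (i), passing to effective lengths does not increase the total perimeter of a cluster. By (ii), since $q$ is strictly convex and $q(6)=p$, Fejes T\'oth's argument applies to curved cells. To prove (ii) we start from the inequality
\begin{equation}\label{cot intro}
4|E|\le\sum_{j=1}^k\bigl(\ell(\g_j)^2\cot\psi_j+4x(\g_j)\bigr)\,,\qquad \psi_j>0\,,\quad\sum_{j=1}^k\psi_j=\pi\,,
\end{equation}
and choose the angles $\psi_j$ proportional to the effective lengths. What remains is an estimate on a single arc, in which neither $k$ nor $|E|$ appears. The remainder terms of the same computation give (iii).

We claim no novelty for \eqref{cot intro}, or for the other facts in Section \ref{section cot}. For triangles, \eqref{cot intro} is the Neuberg--Pedoe inequality. For polygons it is a discrete Wirtinger inequality; compare \cite{FTT} for equal angles and \cite{Iz} for unequal ones. We derive it from Hurwitz's proof of the isoperimetric inequality \cite{Hu} and from the classical device, associated with Steiner, of attaching circular arcs to the sides of a polygon.

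\subsection{Organization of the paper}
Section \ref{section main} derives Theorem \ref{thm main} from Theorem \ref{thm key}. Section \ref{section cot} collects the consequences of Hurwitz's identity that we need. Theorem \ref{thm key} is then proved in Section \ref{section one}, which deals with single arcs, and in Section \ref{section two}, which deals with cells.

\section{From effective lengths to the main theorem}\label{section main}
The summation in this section is that of Fejes T\'oth, with the remainders retained as in \cite[Section 2]{CDM}.

\begin{proof}[Proof of Theorem \ref{thm main}]
Let $a=-q'(6)=p\beta/12$, so that $4a<7p/100$. For a bounded cell $E$ with $k$ edges, set
\[
D(E)=\Om(E)+a\,(k-6)\,.
\]

\noindent{\it Step one}: We show that
\begin{align}
D(E)&\ge c\,\bigl(\Om(E)+|k-6|\bigr)\,,\label{D1}\\
D(E)-p\,|E|&\ge c\,\bigl(|k-6|+1-|E|\bigr)\qquad\mbox{if }|E|\le1\,.\label{D2}
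\end{align}
Inequality \eqref{D1} is clear for $k\ge6$. For $k\le5$, condition (b) and Theorem \ref{thm key}-(ii) give $\Om(E)\ge p/10$. Hence $D(E)\ge\Om(E)-4a\ge\frac3{10}\Om(E)\ge\frac{3p}{100}$, and \eqref{D1} follows.

By Theorem \ref{thm key}-(ii) and (b), inequality \eqref{D2} follows from
\[
q(k)\sqrt s-p\,s+a\,(k-6)\ge c\,\bigl(|k-6|+1-s\bigr)\,,
\]
for $s\in[0,1]$ if $k\ge7$, and for $s\in[1/100,1]$ if $k\le6$. By concavity in $s$, it suffices to check the endpoints. At $s=0$ the left side is $a(k-6)$ with $k\ge7$. At $s=1/100$, with $k\le 6$, it is at least $9p/100-4a>p/50$. At $s=1$ it is a strictly convex function of $k$ that vanishes at $k=6$ together with its derivative, so it is at least $c\,|k-6|$ at integers.

\medskip

\noindent{\it Step two}: We sum over the cells. For a connected trivalent plane graph, Euler's formula reads $\sum_{h,j}(6-k^h_j)=12$, that is,
\begin{equation}\label{euler}
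\sum_{(h,j)\ne(0,1)}(6-k^h_j)=6+k^0_1\,.
\end{equation}
In particular, some bounded cell has at most five edges.

Define $\Om(E^0_1)$ and $b(E^0_1)$ by \eqref{def Omega}, with $\pa E_1^0$ oriented clockwise. Every edge is now run once in each direction, so \eqref{split} gives
\[
2P(\E)\ge\sum_{h,j}\Bigl(\Om(E^h_j)+\frac{b(E^h_j)}{50}\Bigr)\,.
\]
By (c), \eqref{euler}, and $\sum_{h\ge1}\sum_j|E^h_j|=N$, we obtain
\begin{equation}\label{sum}
\begin{split}
2M\sqrt N\ge2P(\E)-pN\ge{}&\sum_{h\ge1}\sum_j\bigl(D(E^h_j)-p\,|E^h_j|\bigr)+\sum_{j\ge2}D(E^0_j)\\
&+\Om(E^0_1)+a\,(6+k^0_1)+\frac1{50}\sum_{h,j}b(E^h_j)\,.
\end{split}
\end{equation}
All the terms on the right are non-negative by step one. We apply \eqref{D2} to the cells with $h\ge1$, noting that $\sum_j(1-|E^h_j|)=N_h-1$, and \eqref{D1} to the void cells. Since $P(E)\le2\Om(E)+b(E)$ for every cell by Theorem \ref{thm key}-(i), we find
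\[
\sum_{h,j}|k^h_j-6|+\sum_{h\ge1}(N_h-1)+k^0_1+\sum_{j\ge1}P(E^0_j)\le CM\sqrt N\,.
\]
This contains \eqref{m3}, \eqref{m4}, and \eqref{m6}, and gives \eqref{m5} by the classical isoperimetric inequality. It also gives \eqref{m1}, because a chamber not listed in $\Hex(\E)$ has $N_h\ge2$ or $k^h_1\ne6$.

Finally, if $h\in\Hex(\E)$, the corresponding term in the first sum of \eqref{sum} is $\Om(\E(h))-p$. Theorem \ref{thm key}-(iii) and \eqref{sum} therefore give
\[
\sum_{h\in\Hex(\E)}\dhex(\E(h))^2\le CM\sqrt N\,.
\]
This proves \eqref{m2} when $\#\Hex(\E)\ge N/2$. Otherwise \eqref{m1} forces $M/\sqrt N\ge c$, and \eqref{m2} follows from $\dhex(\E(h))\le2$.
\end{proof}

\section{Hurwitz's identity and the cotangent}\label{section cot}
We identify $\R^2$ with $\mathbb C$. Let $\Gamma(\theta)=\sum_{n\in\mathbb Z}z_ne^{in\theta}$ be a closed Lipschitz curve, not necessarily injective, with oriented area $A(\Gamma)=\frac12\,\mathrm{Im}\int_0^{2\pi}\overline\Gamma\,\Gamma'$. Parseval's formula gives Hurwitz's identity
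\begin{equation}\label{hurwitz}
Q(\Gamma):=2\int_0^{2\pi}|\Gamma'|^2-4A(\Gamma)=4\pi\sum_{n\in\mathbb Z}n(n-1)|z_n|^2\ge0\,.
\end{equation}
Since $\sum_{n\ne0,1}1/(n(n-1))=2$, the Cauchy--Schwarz inequality also gives
\begin{equation}\label{uniform}
|\Gamma(\theta)-z_0-z_1e^{i\theta}|^2\le Q(\Gamma)\qquad\mbox{for all }\theta\,.
\end{equation}

Given $\psi\in(0,\pi)$ and two points at distance $\ell>0$, the {\bf $\psi$-arc} from the first to the second is the counterclockwise circular arc $\sigma$ with central angle $2\psi$, parametrized at constant speed on an interval of length $2\psi$. Its radius and its speed both equal $R=\ell/(2\sin\psi)$, and $x(\sigma)=R^2(\psi-\sin\psi\cos\psi)$. Therefore
\begin{equation}\label{psi arc}
2\int|\sigma'|^2-4x(\sigma)=4R^2\sin\psi\cos\psi=\ell^2\cot\psi\,.
\end{equation}
We shall also use that all the non-constant terms in Euler's expansion
\begin{equation}\label{series}
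\psi\cot\psi=1-\frac{\psi^2}3-2\sum_{m\ge2}\zeta(2m)\Bigl(\frac\psi\pi\Bigr)^{2m}\,,\qquad0<\psi<\pi\,,
\end{equation}
are negative.

\begin{lemma}\label{lemma cot}
Let $E$ be a curvilinear $k$-gon with edges $\g_j$, and let $\psi_1,\dots,\psi_k>0$ have sum $\pi$. If $\Gamma$ is obtained by replacing each $\g_j$ with the $\psi_j$-arc having the same endpoints, then
\begin{equation}\label{cot identity}
4|E|+Q(\Gamma)=\sum_{j=1}^k\bigl(\ell(\g_j)^2\cot\psi_j+4x(\g_j)\bigr)\,.
\end{equation}
Moreover, every arc $\g$ satisfies
\begin{align}
\ell^2\cot\psi+4x&\le L^2/\psi\qquad\mbox{for all }\psi\in(0,\pi)\,,\label{dido}\\
\ell^4+24\,x^2&\le L^4\,.\label{quartic}
\end{align}
\end{lemma}

\begin{proof}
Let $\sigma_j$ be the $\psi_j$-arcs. Both $|E|-\sum_jx(\g_j)$ and $A(\Gamma)-\sum_jx(\sigma_j)$ equal the oriented area of the polygon of chords, so \eqref{cot identity} follows from \eqref{psi arc}.

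To prove \eqref{dido}, run $\g$ at constant speed in time $2\psi$, and return to its initial point along a $(\pi-\psi)$-arc. By \eqref{psi arc}, this closed curve has $Q=L^2/\psi-4x-\ell^2\cot\psi$, which is non-negative by \eqref{hurwitz}.

In \eqref{quartic} we may assume $x>0$, since the case $x=0$ is trivial and we can reverse $\g$. Dividing \eqref{series} by $\psi$ and differentiating, we get $1+\cot^2\psi\ge\psi^{-2}+1/3$. Choose $\psi$ with $\cot\psi=\ell^2/(6x)$. Then \eqref{dido} gives
\[
\frac{\ell^4+24x^2}{6x}\le\frac{L^2}\psi\le L^2\sqrt{\cot^2\psi+\frac23}=L^2\,\frac{\sqrt{\ell^4+24x^2}}{6x}\,.\qedhere
\]
\end{proof}

\section{Proof of the inequality for effective lengths, part one}\label{section one}
In this section we prove two estimates on a single arc. The first shows that effective lengths are not too large, and the second that they are large enough.

\begin{proof}[Proof of Theorem \ref{thm key}-(i)]
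Since $K\ge1$ and $1+s+s^2\ge3/4$ for all real $s$, the square root in \eqref{def omega} is well defined, and $\om(\g)\ge\ell/2$ in all three cases. If $L>\frac65\ell$, then
\[
\om(\g)+\om(\g\op)\le\frac{29}{25}L+\ell=2L-\frac{L-\ell}{25}-\frac45\Bigl(L-\frac65\,\ell\Bigr)\,,
\]
which gives \eqref{split}. Now let $L\le\frac65\ell$. By \eqref{quartic},
\[
y^2\le\frac29\,(L^4-\ell^4)\le\frac29\cdot\frac{61}{25}\,\ell^2\,(L^2-\ell^2)\,,
\]
and therefore
\[
\om(\g)^2+\om(\g\op)^2=2\ell^2+\frac{18}5\,\frac{y^2}{\ell^2}\le2L^2-\frac6{125}\,(L^2-\ell^2)\,.
\]
Using $\om\le(L^2+\om^2)/(2L)$ and $L+\ell\ge\frac{11}6L$, we conclude that
\[
\om(\g)+\om(\g\op)\le2L-\frac3{125}\,\frac{L^2-\ell^2}L\le2L-\frac{11}{250}\,(L-\ell)\le 2L-\frac{L-\ell}{25}\,.\qedhere
\]
\end{proof}

\begin{lemma}\label{lemma edge}
Let $\Lambda(t)=\beta+(1-\beta)\,t$. For every arc $\g$ and every $t\in(0,6)$,
\begin{equation}\label{edge}
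F(t):=\frac{t^2}{\sqrt3}\Bigl(\ell^2\cot\frac{\pi t}6+4x\Bigr)\le\om(\g)^2\,\bigl(\Lambda(t)-c\,(t-1)^2\bigr)\,.
\end{equation}
\end{lemma}

\begin{proof}
The function $f(t)=(t/\sqrt3)\cot(\pi t/6)$ has $f(1)=1$ and $f'(1)=-\beta$. By \eqref{series} it is concave as a function of $t^2$, so $f(t)\le1-\frac\beta2(t^2-1)$. Equivalently,
\[
t\,f(t)\le\Lambda(t)-\frac\beta2\,(t-1)^2(t+2)\,.
\]
As $F(t)=\ell^2\,tf(t)+y\,t^2$, this gives
\begin{equation}\label{cubic}
F(t)\le\ell^2\Lambda(t)+y\,t^2-\frac\beta2\,\ell^2(t-1)^2(t+2)\,.
\end{equation}
We now go through the three cases of \eqref{def omega}, writing $\om=\om(\g)$.

\medskip

\noindent{\it Case one, $L\le\frac65\ell$}: We have $t^2=\Lambda(t)+(t-1)(t+\beta)$, and we claim that
\begin{equation}\label{young}
y\,(t-1)(t+\beta)\le\frac{Ky^2}{\ell^2}\,\Lambda(t)+\frac5{48}\,\ell^2(t-1)^2(t+2)\,.
\end{equation}
By the arithmetic-geometric mean inequality, \eqref{young} holds with $5/48$ replaced by $G(t)/(4K)$, where
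\[
G(t)=\frac{t+\beta}{t+2}\cdot\frac{t+\beta}{\beta+(1-\beta)\,t}\,.
\]
Both factors are positive and increasing, and $\beta<0.21$ gives
\[
G(1)<\frac{1.21^2}3<\frac12\,,\qquad G(6)<\frac{6.21^2}{8\cdot4.95}<1\,.
\]
Hence $G(t)/(4K)\le5/48$ if $y>0$, where $K=12/5$, and also if $y\le0$ and $t\le1$, where $K=6/5$. If $y\le0$ and $t>1$, the left side of \eqref{young} is non-positive. This proves \eqref{young}. Since $\beta>0.209>5/24$ and $t+2\ge2$, \eqref{cubic} and \eqref{young} yield
\[
F(t)\le\om^2\Lambda(t)-\Bigl(\beta-\frac5{24}\Bigr)\,\ell^2(t-1)^2\,.
\]
This implies \eqref{edge}, because $\om\le2L\le\frac{12}5\ell$ by \eqref{split}.

\medskip

\noindent{\it Case two, $L>\frac65\ell$ and $y\le0$}: Here $\om=\ell$, and \eqref{edge} follows by dropping $y\,t^2$ from \eqref{cubic}.

\medskip

\noindent{\it Case three, $L>\frac65\ell$ and $y>0$}: Here $\om^2=1.3456\,L^2$, so \eqref{dido} gives
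\[
F(t)\le\frac{2\sqrt3}\pi\,L^2\,t\le1.103\,L^2\,t\le0.82\,\om^2\,t\,.
\]
The affine function $\Lambda(t)-0.82\,t$ equals $\beta$ at $t=0$ and $1.08-5\beta$ at $t=6$. On $(0,6)$ it is thus larger than $0.03$, and hence than $(t-1)^2/1000$.
\end{proof}

\section{Proof of the inequality for effective lengths, part two}\label{section two}

\begin{proof}[Proof of Theorem \ref{thm key}-(ii)]
Write $\Om=\Om(E)$ and set
\[
t_j=\frac{6\,\om(\g_j)}{\Om}\,,\qquad\psi_j=\frac{\pi\,t_j}6\,.
\]
The $t_j$ are positive and add up to $6$, so they lie in $(0,6)$ because $k\ge2$. Let $\Gamma$ be the curve of Lemma \ref{lemma cot}. By \eqref{cot identity} and \eqref{edge},
\begin{equation}\label{chain}
\begin{split}
\frac{4|E|+Q(\Gamma)}{\sqrt3}&\le\sum_{j=1}^k\frac{\om(\g_j)^2}{t_j^2}\,\bigl(\Lambda(t_j)-c\,(t_j-1)^2\bigr)\\
&=\frac{\Om^2}{36}\,\Bigl(6+\beta\,(k-6)-c\sum_{j=1}^k(t_j-1)^2\Bigr)\,.
\end{split}
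\end{equation}
Since $Q(\Gamma)\ge0$ and $p^2=8\sqrt3$, we get $p^2|E|\le\Om^2\,(1+\beta(k-6)/6)$, as required.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm key}-(iii)]
We keep the notation of the previous proof, and set $\eta=\Om-p+b(E)$. Both $\Om-p$ and $b(E)$ are non-negative. Since $\dhex(E)\le2$, we may assume that $\eta$ is below a small absolute constant. Then $p\le\Om\le C$ and $P(E)\le2\Om+b(E)\le C$. With $k=6$ and $|E|=1$, \eqref{chain} gives
\begin{equation}\label{remainders}
Q(\Gamma)+\sum_{j=1}^6(t_j-1)^2\le C\,(\Om^2-p^2)\le C\eta\,.
\end{equation}

\noindent{\it Step one}: We locate the vertices of $E$. They are the points $v_j=\Gamma(\theta_j)$, where $\theta_j=\frac\pi3(t_1+\dots+t_j)$ and $0\le j\le6$. By \eqref{remainders}, $|\theta_j-j\pi/3|\le C\sqrt\eta$. As $\eta$ is small, we also have $1/2\le t_j\le3/2$, so that
\[
|z_1|\le\sup|\Gamma'|=\max_j\frac{\ell(\g_j)}{2\sin\psi_j}\le C\,.
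\]
It follows from \eqref{uniform} and \eqref{remainders} that
\[
|v_j-w_j|\le C\sqrt\eta\,,\qquad\mbox{where }w_j=z_0+z_1e^{ij\pi/3}\,.
\]
Let $H$ be the regular hexagon with vertices $w_j$ (a point, if $z_1=0$).

\medskip

\noindent{\it Step two}: We compare $E$ with $H$. If $\g_j$ is parametrized at constant speed on $[0,1]$, then
\[
\int_0^1\bigl|\g_j'-(v_j-v_{j-1})\bigr|^2=L(\g_j)^2-\ell(\g_j)^2\le C\,b(E)\le C\eta\,.
\]
By integration and step one, there is $r\le C\sqrt\eta$ such that
\[
\bigl|\g_j(s)-(1-s)\,w_{j-1}-s\,w_j\bigr|\le r\qquad\mbox{for all }s\in[0,1]\,,\ 1\le j\le6\,.
\]
The linear homotopy from $\pa E$ to $\pa H$ thus stays in $U=\{z:\mathrm{dist}(z,\pa H)\le r\}$, and the two curves have the same winding number about each point outside $U$. These winding numbers are the indicator functions of $E$ and $H$. Hence
\[
|E\Delta H|\le|U|\le6\,(2r|z_1|+\pi r^2)\le C\sqrt\eta\,.
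\]
In particular $|H|>0$, as $\eta$ is small. Rescaling $H$ about its center to unit area changes it by a set of measure $\bigl||H|-1\bigr|\le|E\Delta H|$. Therefore $\dhex(E)\le2|E\Delta H|\le C\sqrt\eta$.
\end{proof}

\begin{thebibliography}{CDM25}

\bibitem[CDM25]{CDM}
M.~Caroccia, K.~DeMason, and F.~Maggi.
\newblock On the emergence of almost-honeycomb structures in low-energy planar clusters.
\newblock arXiv:2501.05373, 2025.

\bibitem[CM16]{CM}
M.~Caroccia and F.~Maggi.
\newblock A sharp quantitative version of Hales' isoperimetric honeycomb theorem.
\newblock {\em J. Math. Pures Appl. (9)}, 106(5):935--956, 2016.

\bibitem[FTT55]{FTT}
K.~Fan, O.~Taussky, and J.~Todd.
\newblock Discrete analogs of inequalities of Wirtinger.
\newblock {\em Monatsh. Math.}, 59:73--90, 1955.

\bibitem[FT43]{FT}
L.~Fejes T\'oth.
\newblock \"Uber das k\"urzeste Kurvennetz, das eine Kugeloberfl\"ache in fl\"achengleiche konvexe Teile zerlegt.
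\newblock {\em Math. Naturwiss. Anz. Ungar. Akad. Wiss.}, 62:349--354, 1943.

\bibitem[Hal01]{hales}
T.~C. Hales.
\newblock The honeycomb conjecture.
\newblock {\em Discrete Comput. Geom.}, 25(1):1--22, 2001.

\bibitem[HM04]{HM}
A.~Heppes and F.~Morgan.
\newblock Planar clusters.
\newblock arXiv:math/0406031, 2004.

\bibitem[Hur02]{Hu}
A.~Hurwitz.
\newblock Sur quelques applications g\'eom\'etriques des s\'eries de Fourier.
\newblock {\em Ann. Sci. \'Ecole Norm. Sup. (3)}, 19:357--408, 1902.

\bibitem[IN15]{IN}
E.~Indrei and L.~Nurbekyan.
\newblock On the stability of the polygonal isoperimetric inequality.
\newblock {\em Adv. Math.}, 276:62--86, 2015.

\bibitem[Izm15]{Iz}
I.~Izmestiev.
\newblock A general discrete Wirtinger inequality and spectra of discrete Laplacians.
\newblock arXiv:1502.03186, 2015.

\end{thebibliography}

\end{document}
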